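# How Short Can Exploration Epochs Be in Restless Multi-Armed Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restless multi-armed bandits in which the played arm follows an unknown reversible Markov chain and passive arms evolve arbitrarily. Known algorithms explore an arm by playing it consecutively, in epochs of unbounded length. We ask what regret is achievable when these epochs are limited to $\ell$ slots. Let the second eigenvalues be at most $\lambda$ and the stationary probabilities at least $\kappa$. We show that logarithmic regret becomes possible at $\ell\sim D=\log(1/\kappa)/(2\operatorname{arccosh}(1/\lambda))$, which scales with the square root of the relaxation time. Above this threshold, the optimal worst-case coefficient of $\log t$ is a power of $1/\kappa$, and we determine its exponent exactly. The exponent is attained by the Balanced Sequencing Rules (BSR) algorithm, which reweights the observed transitions toward detailed balance. The analysis rests on a sharp large-deviation inequality: among reversible chains, a biased random walk is the least likely to reach a large set early. Without reversibility the trade-off disappears, and the threshold is linear in the relaxation time.

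## I. Introduction

In the classic multi-armed bandit problem, an arm that is not played keeps its state [2], [3]. In a restless multi-armed bandit (RMAB), it does not. We consider the RMAB model of Gafni and Cohen [1], which goes back to [4], [5]. The active arm follows an unknown reversible Markov chain, and nothing is assumed about the passive arms.

The first reward after a switch is then arbitrary, so the player can learn about an arm only by staying on it. In spectrum access, this means leaving the working channel for an uninterrupted period, and a delay-sensitive user cares about the length of each interruption. We ask how short the interruptions can be, and what shortening them costs.

### A. Performance Measures

As in [1], [4], [5], the regret is measured against the arm with the highest stationary mean. We also count *overruns*, which are plays of a bad arm that follow $\ell$ consecutive plays of that arm. Some overruns must be allowed, because a wrong arm is occasionally exploited. We require their expected number to be negligible compared with $\log t$.

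### B. Existing Approaches

The regenerative cycle algorithm (RCA) [4] stays on an arm until it has completed a cycle through a fixed state. Deterministic sequencing of exploration and exploitation (DSEE) [5] uses geometrically growing epochs. The adaptive sequencing rules (ASR) algorithm [1] combines a hitting time with a geometrically growing block, and this design is reused in [6].

Hira, Boone, Ayesta and Verloop [7] recently obtained logarithmic regret bounds that do not depend on the number of states, using runs of doubling length. They also give a deterministic, nonreversible arm that cannot be evaluated without long runs. None of these algorithms has bounded exploration epochs. To our knowledge, the trade-off between epoch length and regret has not been studied.

### C. Main Results

1. *Algorithm development:* We propose BSR, whose exploration epochs have a prescribed length. An epoch may end long before the chain mixes, so sample means are inconsistent. BSR instead obtains confidence intervals from a convex program. It needs only an upper bound on the second eigenvalues.
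2. *The optimal trade-off:* We locate the shortest epoch length that permits logarithmic regret. Above it, we find the exact exponent of the optimal regret coefficient. The converse covers all policies.
3. *A sharp hitting inequality:* We determine, on the exponential scale, the smallest possible probability that a reversible chain hits a large set by a given time.
4. *The role of reversibility:* For nonreversible arms, the regret coefficient drops from infinity to $O(\log(1/\kappa))$ within a bounded window of epoch lengths.

### D. Related Work

Two time scales in our results are familiar from graph theory. The threshold $D$ has the form of the Chebyshev bounds on graph distances [8]. The point where our exponent vanishes is the cutoff time of Ramanujan graphs [9], [10]. Hitting times of large sets are known to govern mixing [11], [12]. We need the exponentially small probabilities between these two scales. The Carne–Varopoulos inequality [13] bounds the probability of fast travel from above, whereas we need a bound from below.

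Our Lemma 2 is an Agmon-type estimate. Its proof adapts the symmetrization and Jensen argument that Gouëzel, Mathéus and Maucourant [14] used for a sharp entropy inequality on groups.

Imposing detailed balance on short trajectories is an established technique in molecular dynamics [15]. Confidence intervals from one long reversible trajectory are given in [16]. Our measure of imbalance is, up to a factor of two, the Donsker–Varadhan functional [17]. Our selection rule follows elimination methods [18].

## II. System Model and Problem Formulation

There are $N\ge2$ arms. Arm $i$ has an unknown finite set of reward states $S^i\subset(0,1]$ and an unknown irreducible, aperiodic transition matrix $P^i$. Its stationary distribution is $\pi_i$ and its stationary mean is $\mu_i$.

At time $t$ the player selects an arm $\phi(t)$ and observes its state $X_t$, which is also the reward. If $\phi(t)=\phi(t-1)=i$, then given the past, $X_t$ has law $P^i(X_{t-1},\cdot)$. Otherwise $X_t$ has an arbitrary law on $S^{\phi(t)}$, which may depend on the past. An *instance* specifies both the chains and these passive dynamics.

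Let $*$ denote the best arm. Put $\Delta_i=\mu_*-\mu_i$ for $i\ne *$, and $\Delta_*=\min_{i\neq *}\Delta_i$. Fix $\lambda\in(0,1)$ and $\Delta\in(0,1/2)$, and write $\gamma=1-\lambda$. The class $\mathcal R(\lambda,\kappa,\Delta)$ consists of the instances in which:

- every $P^i$ is reversible, with second largest eigenvalue at most $\lambda$ (a vacuous condition for a one-state arm);
- every stationary probability is at least $\kappa$;
- $\Delta_*\ge\Delta$.

The regret and the expected number of overruns are
$$r(t)=t\mu_*-\mathbb E\sum_{n\le t}X_n,\qquad V_\ell(t)=\mathbb E\,\#\{\ell<n\le t:\ \phi(n-\ell)=\dots=\phi(n)\neq *\}.$$

**Definition 1.** A policy is *$\ell$-short* if $V_\ell(t)=o(\log t)$ on every instance of the class. The optimal regret coefficient is
$$C_\ell=\inf_{\ell\text{-short }\phi}\ \sup_{\mathcal R(\lambda,\kappa,\Delta)}\ \limsup_{t\to\infty}\frac{r(t)}{\log t}.$$

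We study $C_\ell$ as $\kappa\to0$ with $N,\lambda,\Delta$ fixed. This is the regime of large state spaces. Define
$$\theta=\operatorname{arccosh}\frac1\lambda,\qquad v=\tanh\theta=\sqrt{1-\lambda^2},\qquad D=\frac{\log(1/\kappa)}{2\theta},$$
$$\psi_\theta(\xi)=\log\frac{\cosh(\theta+\xi)}{\cosh\theta},\qquad I_\theta(\alpha)=\sup_{\xi\ge0}\{\xi-\alpha\psi_\theta(\xi)\}. \tag{1}$$
The function $\psi_\theta$ is the cumulant generating function of a $\pm1$ step with mean $v$. Writing $\operatorname{kl}$ for the Bernoulli relative entropy, we therefore have
$$I_\theta(\alpha)=\begin{cases}\alpha\operatorname{kl}\!\left(\dfrac{1+1/\alpha}{2},\dfrac{1+v}{2}\right),&1<\alpha\le 1/v,\\[2mm] 0,&\alpha\ge1/v.\end{cases}$$
This function is jointly continuous in $\theta>0$ and $\alpha>1$. Throughout, $\tau_A\ge0$ denotes the hitting time of a set $A$.

## III. The Balanced Sequencing Rules (BSR) Algorithm

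The passive dynamics can distort how often a state is seen, but not the transitions out of it. BSR therefore looks for a distribution under which the observed transitions nearly satisfy detailed balance, and which puts little weight on rarely observed states. The eigenvalue gap forces such a distribution to be nearly stationary.

### A. Exploration epochs

The player keeps an *incumbent* arm, initially arm 1. An exploration epoch for arm $i$ consists of $\ell\ge2$ plays of arm $i$, followed by one play of the incumbent. Only the $\ell-1$ transitions among the first $\ell$ plays are recorded.

### B. Exploitation epochs

An exploitation epoch that starts at time $t$ plays one arm for $t$ slots. That arm becomes the incumbent.

### C. The selection rule

Consider an arm that has had $n$ exploration epochs. Let $K(x,y)$ count its recorded transitions from $x$ to $y$. Put $K(x)=\sum_yK(x,y)$ and $\widehat P(x,y)=K(x,y)/K(x)$, with a zero row if $K(x)=0$. Define the imbalance
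$$J(\nu,P)=\sum_{x,y}\Big(\sqrt{\nu(x)P(x,y)}-\sqrt{\nu(y)P(y,x)}\Big)^2 .$$
At time $t$, set $b=b(n,t)=3\log t+\log^2(n+1)$ and compute
$$\rho^2=\frac1\gamma\min_\nu\Big\{J(\nu,\widehat P)+4b\,\|\nu/K\|_\infty\Big\}. \tag{2}$$
Here $\nu$ ranges over the probability vectors on $\{x:K(x)>0\}$, and $\|\nu/K\|_\infty$ is the maximum of $\nu(x)/K(x)$ on that set. For a minimizer $\nu$, let $\hat\mu=\sum_x x\,\nu(x)$.

This gives a pair $(\hat\mu_i,\rho_i)$ for each arm. Arm $i$ is a *contender* if
$$\hat\mu_i+\rho_i\ge\max_j(\hat\mu_j-\rho_j).$$

### D. Pseudocode and implementation

1. Run one exploration epoch for each arm.
2. If there are at least two contenders, run an exploration epoch for a contender with the largest $\rho_i$, and repeat Step 2.
3. Otherwise, run an exploitation epoch for the only contender, and return to Step 2.

Since $(\sqrt u-\sqrt{u'})^2$ is jointly convex, (2) is a convex program with one variable per observed state. The algorithm does not use $\kappa$, $\Delta$ or the state spaces.

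## IV. Regret Analysis

### A. Theoretical Regret Analysis

Our main result is the following. All proofs are in the Appendix.

**Theorem 1.** *There is a constant $c=c(\lambda,\Delta)$ such that (a) and (b) hold for all sufficiently small $\kappa$.*

*(a) If $\ell\le D-c$, then $C_\ell=\infty$. Moreover, there are two instances on which the regrets of any $\ell$-short policy sum to at least $t^{1-o(1)}$.*

*(b) If $\ell\ge D+c\log D$, then $C_\ell<\infty$.*

*(c) If $\kappa\to0$ and $\ell/D\to\alpha\in(1,\infty)$, then*
$$C_\ell=(1/\kappa)^{\,I_\theta(\alpha)/(2\theta)+o(1)},$$
*and BSR attains this exponent.*

Achievability follows from the next two theorems. For each arm, put
$$a_i=\frac{\gamma\Delta_i^2}{256},\qquad q_i=\min_{x\in S^i}\ \min_{A:\,\pi_i(A)\ge a_i}\Pr\nolimits_x(\tau_A\le\ell-2).$$

**Theorem 2.** *On every instance of $\mathcal R(\lambda,\kappa,\Delta)$ with all $q_i>0$, BSR satisfies*
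$$r(t)\le\left(\sum_{i=1}^N\frac{24(\ell+1)}{a_iq_i}+\frac{\log(1/\kappa)+3}{\gamma\log2}\right)\log t+O(1). \tag{3}$$
*The expected total number of windows of $\ell+1$ consecutive slots that contain no play of the best arm is finite. In particular, $V_\ell(t)=O(1)$. The $O(1)$ terms depend on $\ell$, $\lambda$, $\kappa$ and the chains, but not on the passive dynamics.*

**Theorem 3.** *Fix $\lambda,a\in(0,1)$. Let $q(n)$ be the infimum of $\Pr_x(\tau_A\le n)$ over all irreducible reversible chains with second eigenvalue at most $\lambda$ and $\min\pi\ge\kappa$, all states $x$, and all sets with $\pi(A)\ge a$.*

*(a) If $\kappa\to0$ and $n/D\to\alpha\in(1,\infty)$, then $D^{-1}\log q(n)\to-I_\theta(\alpha)$.*

*(b) There is $c=c(\lambda,a)$ such that $q(n)>0$ whenever $\kappa$ is small and $n\ge D+c\log D$.*

We next drop reversibility. In place of the eigenvalue bound, assume that $\|P^if\|\le\lambda\|f\|$ in $L^2(\pi_i)$ for every $f$ of mean zero. This is a gap condition on the multiplicative symmetrization, as in [4]. Let $C'_\ell$ be the optimal coefficient for this class, and put
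$$D'=\frac{\log(1/\kappa)}{2\log(1/\lambda)}.$$

**Theorem 4.** *There is $c=c(N,\lambda,\Delta)$ such that, for small $\kappa$, we have $C'_\ell=\infty$ if $\ell\le D'-c$, and $C'_\ell\le cD'$ if $\ell\ge D'+c$.*

### B. Theoretical Comparison with RCA, DSEE and ASR

For small $\gamma$, the three critical lengths are
$$D\approx\frac{\log(1/\kappa)}{\sqrt{8\gamma}},\qquad \frac Dv\approx\frac{\log(1/\kappa)}{4\gamma},\qquad D'\approx\frac{\log(1/\kappa)}{2\gamma}.$$
In [1], [5], reversibility enters through a concentration inequality. Theorems 1 and 4 show that it also replaces the relaxation time $1/\gamma$ by its square root in the necessary epoch length.

The exploration epochs of DSEE and ASR reach length of order $\log t$, so these algorithms are not $\ell$-short for any $\ell$. The epochs of RCA are governed by hitting times of single states, whose means can be of order $1/\kappa$. BSR has logarithmic regret with epochs of deterministic length $D+O(\log D)$.

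Theorem 1(a) holds even though an $\ell$-short policy may make unboundedly many overruns. Occasional long epochs therefore do not lower the threshold.

### C. Numerical Illustration

The table evaluates the exponent of $1/\kappa$ in Theorem 1 for $\lambda=0.99$.

| $\ell/\log(1/\kappa)$ | $<3.52$ | 5 | 10 | 15 | 20 | $\ge25$ |
|---|---|---|---|---|---|---|
| Exponent | $\infty$ | 0.92 | 0.23 | 0.068 | 0.013 | 0 |

Without reversibility, logarithmic regret is impossible for every ratio below $49.7$.

## V. Conclusion

With reversible arms, exploration epochs can be much shorter than the mixing time. The cost of shortening them is given exactly, on the exponential scale, by the rate function of a biased random walk. Our results take $t\to\infty$ before $\kappa\to0$, and the additive constant in (3) is not optimized. They also use the fact that rewards reveal states. The corresponding exponent for hidden states remains open.

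## VI. Appendix

Steps 1 and 2 prove Theorem 2. Steps 3 and 4 prove the lower bounds on $q(n)$. Step 5 constructs the hard instances and completes Theorems 1 and 3. Step 6 proves Theorem 4.

We use the eigenvalue bound in the form
$$\langle f,Pf\rangle_\pi\le\lambda\,\pi(f^2)+\gamma\,\pi(f)^2 . \tag{4}$$

### Step 1: The confidence intervals

Fix an arm and drop its index. After $n$ exploration epochs, put
$$Z_n=\sum_{x:K(x)>0}K(x)\,\mathrm{KL}\big(\widehat P(x,\cdot)\,\|\,P(x,\cdot)\big),\qquad K(A)=\sum_{x\in A}K(x).$$

**Lemma 1.** *Suppose that $Z_n\le b$. Then $|\hat\mu-\mu|\le\rho$. If in addition $0<a\le1/2$ and $K(A)\ge W>0$ for every $A$ with $\pi(A)\ge a$, then $\gamma\rho^2\le8a+24b/W$.*

*Proof:* For probability vectors, $\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$. Hence every $\nu$ allowed in (2) satisfies
$$\sum_{x,y}\Big(\sqrt{\nu(x)\widehat P(x,y)}-\sqrt{\nu(x)P(x,y)}\Big)^2\le b\,\|\nu/K\|_\infty .$$
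By the triangle inequality,
$$\Big|\sqrt{J(\nu,\widehat P)}-\sqrt{J(\nu,P)}\Big|\le2\sqrt{b\,\|\nu/K\|_\infty}. \tag{5}$$

Put $f=\sqrt{\nu/\pi}$. Reversibility and (4) give
$$J(\nu,P)=2\big(1-\langle f,Pf\rangle_\pi\big)\ge2\gamma\big(1-\pi(f)^2\big)\ge2\gamma\|\nu-\pi\|_{TV}^2 .$$
The last step is the Cauchy–Schwarz inequality applied to $\pi(|f-1|(f+1))$. For a minimizer in (2), inequality (5) gives $J(\nu,P)\le2\gamma\rho^2$. Thus $|\hat\mu-\mu|\le\|\nu-\pi\|_{TV}\le\rho$.

For the second claim, let $A=\{x:K(x)<W\pi(x)\}$. Then $K(A)<W$, so $\pi(A)<a$. Take $\nu=\pi(\cdot\mid A^c)$. We have $\|\nu/K\|_\infty\le2/W$. By detailed balance, only pairs with exactly one state in $A$ contribute to $J(\nu,P)$, so $J(\nu,P)\le2\pi(A)/\pi(A^c)\le4a$. Now (2) and (5) yield
$$\gamma\rho^2\le2J(\nu,P)+12b\,\|\nu/K\|_\infty\le8a+24b/W.\qquad\square$$

### Step 2: Proving Theorem 2

**Step 2.1: A likely event.** Let $\mathcal E_t$ be the event that the following hold for every arm $i$ and every $n$ for which that arm ever receives an $n$th exploration epoch:

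- (E1) $Z_n\le b(n,t)$.
- (E2) If $n>6b(n,t)/(a_iq_i)$, then $K(A)\ge nq_i/2$ for every $A$ with $\pi_i(A)\ge a_i$.

After $n$ epochs there are at most $(n\ell+1)^{|S^i|^2}$ possible count arrays. Fix one, with empirical matrix $\widehat P$. The running product of $\widehat P(x,y)/P^i(x,y)$ over the recorded transitions is a nonnegative supermartingale. It equals $e^{Z_n}$ if this array is realized. By Ville's inequality and a union bound, (E1) fails for a given pair $(i,n)$ with probability at most
$$(n\ell+1)^{|S^i|^2}e^{-\log^2(n+1)}\,t^{-3}.$$
The sum over $i$ and $n$ is $O(t^{-3})$.

Now fix $A$ with $\pi_i(A)\ge a_i$. Given the past, each epoch increases $K(A)$ with probability at least $q_i$. By the Chernoff bound and a union over $A$, (E2) fails for $(i,n)$ with probability at most $2^{|S^i|}e^{-nq_i/8}$. It can fail only when $nq_i>24\log t$, so these probabilities also sum to $O(t^{-3})$. Hence
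$$\Pr(\mathcal E_t^c)=O(t^{-3}). \tag{6}$$

**Step 2.2: Counting exploration epochs.** Call an epoch *good* if it starts at a time $u$ after the initialization and $\mathcal E_u$ holds. At such a time, Lemma 1 shows that every interval contains its mean. The best arm is then a contender, so a good exploitation epoch plays the best arm.

Suppose a good epoch explores arm $i$. Let $j=i$ if $i\ne *$, and let $j$ be another contender otherwise. Then
$$\Delta_i\le\Delta_j\le2\rho_j+2\rho_*\le4\rho_i,$$
so $\gamma\rho_i^2\ge16a_i$. Let $n$ be the number of earlier epochs of arm $i$. If $n>6b(n,u)/(a_iq_i)$, then (E2) and Lemma 1 give $\gamma\rho_i^2<16a_i$, a contradiction.

For all large $n$ we have $6\log^2(n+1)/(a_iq_i)\le n/4$. It follows that the number of good exploration epochs of arm $i$ started by time $t$ is at most
$$\frac{24\log t}{a_iq_i}+O(1). \tag{7}$$

**Step 2.3: Bounding the regret.** Each slot costs at most 1. By (6), the epochs that are not good have expected total length $O(1)+\sum_u(u+\ell+1)O(u^{-3})=O(1)$. The good exploration epochs give the sum in (3), by (7).

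It remains to treat the exploitation epochs on the best arm. There are at most $\log_2t+1$ of them. Let $P$ be the matrix of that arm, and put $f(x)=x-\mu_*$ and
$$h=\frac12\sum_{k\ge0}\Big(\frac{\mathrm{Id}+P}2\Big)^kf .$$
Then $h-Ph=f$. The $k$th summand is bounded in absolute value by $\min\{1,\kappa^{-1/2}e^{-\gamma k/2}\}$, so $2\|h\|_\infty\le(\log(1/\kappa)+3)/\gamma$. A run of $m$ slots from state $x$ has expected regret $P^mh(x)-h(x)\le2\|h\|_\infty$. This proves (3).

**Step 2.4: Bounding the overruns.** Let $t$ be large, and suppose that $\mathcal E_u$ holds for all $u\in[t/4,t]$. Every epoch that starts before $t/4$ ends before $t/2$. By (7), exploration epochs cannot fill $[t/2,3t/4]$. Hence an exploitation epoch starts in $[t/4,3t/4]$.

From then until $t$, the incumbent is the best arm. The window $[t-\ell,t]$ therefore contains a play of the best arm. By (6), our supposition fails with probability $O(t^{-2})$, which is summable. $\square$

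### Step 3: An exponential estimate for exit times

In Steps 3 and 4, $P$ is any chain allowed in Theorem 3.

**Lemma 2.** *Let $B$ be a set of states and let $\vartheta,\xi>0$. Suppose that $\zeta:=1/\cosh\vartheta-\lambda-\pi(B)>0$. Put $s=\psi_\vartheta(\xi)$ and $h(x)=\mathbb E_x\exp(-s\tau_{B^c})$. Then*
$$\sum_{x\in B}\pi(x)\,h(x)^{-2\vartheta/\xi}\le\frac{4\pi(B)}{\zeta^2}.$$

*Proof:* We may assume that $B$ is nonempty. We have $0<h\le1$, with $h=1$ off $B$ and $Ph=e^sh$ on $B$. Put $g=h^{-\vartheta/\xi}$ and $c=1+\xi/\vartheta$, so that $h=g^{1-c}$. Let
$$Z=\sum_{x\in B}\pi(x)g(x)^2,\qquad F=\sum_{x\notin B,\,y\in B}\pi(x)P(x,y).$$

Below, $\sum'$ runs over the ordered pairs with at least one state in $B$. Put
$$m(x,y)=\pi(x)P(x,y)g(x)g(y),\qquad d(x,y)=\log\frac{g(x)}{g(y)},\qquad |m|=\sum\nolimits'm(x,y).$$
Since $m$ is symmetric and $d$ is antisymmetric,
$$\sum\nolimits'm\cosh d=\sum\nolimits'\pi(x)P(x,y)g(x)^2=Z+F,$$
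$$\sum\nolimits'm\cosh(cd)=\sum\nolimits'\pi(x)P(x,y)g(x)^2\frac{h(y)}{h(x)}\le e^sZ+F\le e^s(Z+F).$$

The map $\cosh z\mapsto\cosh(cz)$ is convex on $[1,\infty)$, because its derivative $c\sinh(cz)/\sinh z$ increases with $z>0$. Define $u\ge0$ by $\cosh u=(Z+F)/|m|$. Jensen's inequality for the probability measure $m/|m|$ gives
$$\frac{\cosh(cu)}{\cosh u}\le e^s=\frac{\cosh(c\vartheta)}{\cosh\vartheta}.$$
The left side is strictly increasing in $u$, so $u\le\vartheta$. Hence $|m|\ge Z/\cosh\vartheta$.

On the other hand, $\pi(g\mathbf 1_B)^2\le\pi(B)Z$. By (4), the pairs inside $B$ contribute at most $(\lambda+\pi(B))Z$ to $|m|$. The other pairs contribute at most $2\pi(g\mathbf 1_B)\le2\sqrt{\pi(B)Z}$. Combining the two bounds on $|m|$ gives $\zeta Z\le2\sqrt{\pi(B)Z}$. $\square$

### Step 4: Bounding $q(n)$ from below

A lower bound on a Laplace transform does not by itself give the sharp probability of meeting a deadline. We therefore divide the state space into many layers, tilt the passage through each layer separately, and average over the layers.

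**Step 4.1: Reaching $A$ from a typical state.** Let $0<\vartheta<\theta$ and put $\zeta_0=(1/\cosh\vartheta-\lambda)/2\in(0,1)$. The restriction of $P$ to $A^c$ is self-adjoint and has nonnegative entries, so its norm is its largest eigenvalue. By (4), this is at most $1-\gamma a$. Thus $\Pr_\pi(\tau_A>m)\le(1-\gamma a)^m$.

Let $m_0$ be the least integer with $2(1-\gamma a)^{m_0}\le\zeta_0$, and put
$$B_0=\{x:\Pr\nolimits_x(\tau_A>m_0)>1/2\}.$$
By Markov's inequality, $\pi(B_0)\le\zeta_0$. Lemma 2 therefore applies to every subset of $B_0$, with $\zeta\ge\zeta_0$.

**Step 4.2: Constructing the layers.** Fix $\beta\in(1,\alpha)$. Then fix $\epsilon\in(0,1/2)$ so small that
$$(1+\epsilon)(\beta+\epsilon)<(1-2\epsilon)\alpha. \tag{8}$$
Take $\vartheta=(1-\epsilon)\theta$ and $I_0=I_\vartheta(\beta)$. Let $\Sigma$ consist of the positive multiples of $\epsilon/\beta$, up to and including the first one that exceeds $(I_0+\epsilon)/\epsilon$. Call this last element $s_*$. Choose $w>0$ so large that
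$$4|\Sigma|\,\zeta_0^{-2}e^{-2\vartheta w}\le e^{-2(1-2\epsilon)\theta w}.$$
None of these constants depends on $\kappa$ or on the chain.

Write $\sigma_j$ for the hitting time of $B_j^c$, and define recursively
$$B_{j+1}=\big\{x\in B_j:\ \mathbb E_xe^{-s\sigma_j}<e^{-w(I_0+\beta s)}\text{ for some }s\in\Sigma\big\}.$$
Each $s>0$ equals $\psi_\vartheta(\xi)$ for some $\xi>0$, and $\xi\le I_0+\beta s$ by (1). Lemma 2, Markov's inequality and a union over $\Sigma$ give
$$\pi(B_{j+1})\le e^{-2(1-2\epsilon)\theta w}\pi(B_j).$$
For $M=\lceil D/((1-2\epsilon)w)\rceil$ we get $\pi(B_M)<\kappa$, so $B_M$ is empty.

Rounding $s$ up to an element of $\Sigma$ shows that
$$\mathbb E_xe^{-s\sigma_j}\ge e^{-w(I_0+\epsilon+\beta s)}\qquad(x\notin B_{j+1},\ 0\le s\le s_*). \tag{9}$$
This includes the case $x\notin B_j$, where $\sigma_j=0$.

**Step 4.3: Tilting one layer.** Fix $j$ and $x\notin B_{j+1}$. Put $Y=\sigma_j-(\beta+\epsilon)w$ and $\Phi(s)=\mathbb E_xe^{-sY}$. By (9),
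$$\Phi(s)\ge e^{-w(I_0+\epsilon)+\epsilon ws}\qquad(0\le s\le s_*).$$
In particular, $\Phi(s_*)>1=\Phi(0)$. A minimizer $s$ of $\Phi$ on $[0,s_*]$ is therefore less than $s_*$, so $\Phi'(s)\ge0$ and $s\Phi'(s)=0$.

Tilt the law of the path up to $\sigma_j$ by the density $e^L$, where $L=-sY-\log\Phi(s)$. Under the tilted law, $\widetilde{\mathbb E}Y=-\Phi'(s)/\Phi(s)$. Hence
$$\widetilde{\mathbb E}\sigma_j\le(\beta+\epsilon)w,\qquad\widetilde{\mathbb E}L=-\log\Phi(s)\le w(I_0+\epsilon). \tag{10}$$
Moreover, $L\le L_0:=s_*(\beta+\epsilon)w+w(I_0+\epsilon)$ and $\widetilde{\mathbb E}e^{-L}=1$. These two facts give $\widetilde{\mathbb E}L^2\le L_0^2+2$.

**Step 4.4: Crossing all layers.** Start from any state and concatenate the tilted passages for $j=M-1,\dots,0$. Each tilt is chosen for the state at which its passage begins. Passage $j$ ends outside $B_j$, so Step 4.3 applies to the next one.

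Let $T$ be the total duration and $\mathcal L$ the sum of the log-densities. By the strong Markov property, the concatenated law has density $e^{\mathcal L}$ with respect to the original law. By (10) and Markov's inequality,
$$\widetilde{\Pr}\big(T\le(1+\epsilon)(\beta+\epsilon)wM\big)\ge\epsilon/2.$$
By (10) and Chebyshev's inequality for the martingale part of $\mathcal L$,
$$\widetilde{\Pr}\big(\mathcal L>(I_0+2\epsilon)wM\big)\le\frac{L_0^2+2}{\epsilon^2w^2M}\le\epsilon/4$$
for small $\kappa$. Changing the measure back yields
$$\Pr\nolimits_x\big(T\le(1+\epsilon)(\beta+\epsilon)wM\big)\ge\frac\epsilon4\,e^{-(I_0+2\epsilon)wM}.$$

At time $T$ the chain is outside $B_0$, so it hits $A$ within $m_0$ further steps with probability at least $1/2$. Since $wM/D\to1/(1-2\epsilon)$, condition (8) makes the total time at most $n$ for small $\kappa$. Therefore
$$\liminf\frac{\log q(n)}D\ge-\frac{I_0+2\epsilon}{1-2\epsilon}.$$
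Letting $\epsilon\to0$ and then $\beta\to\alpha$ proves the lower bound in Theorem 3(a).

**Step 4.5: Proving Theorem 3(b).** Use Step 4.1 with $\vartheta=(1-1/D)\theta$. Then $\zeta_0$ is of order $1/D$ and $m_0=O(\log D)$. Put
$$R=\Big\lceil\frac1{2\vartheta}\log\frac4{\zeta_0\kappa}\Big\rceil=D+O(\log D).$$
Lemma 2 for $B_0$ gives $\mathbb E_xe^{-\psi_\vartheta(\xi)\sigma_0}\ge e^{-\xi R}$ for all $x$ and all $\xi>0$. Since $\psi_\vartheta(\xi)\ge\xi-\log2$,
$$\Pr\nolimits_x(\sigma_0\le R)\ge e^{-\xi R}-2^{R+1}e^{-\xi(R+1)}.$$
Taking $\xi=(R+2)\log2$ gives $q(R+m_0)\ge2^{-R(R+2)-2}>0$. $\square$

### Step 5: The converse

**Step 5.1: Two instances.** Put $\eta=(1/2-\Delta)/3$. Let $G$ be an irreducible, aperiodic chain on the *levels* $\{0,\dots,d\}$ that moves up by at most one level per step. Let $\varpi$ be its stationary distribution. Suppose that $U=\{u,\dots,d\}$, with $u\ge1$, satisfies
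$$\varpi(U)\ge1-\eta,\qquad \mathbb E_u\tau_d\le2\Delta u,\qquad\eta\min\varpi\ge\kappa. \tag{11}$$

Arm 1 always pays $1/2$, and arms $3,\dots,N$ always pay $\eta$. The state of arm 2 consists of a level $j$ and a bit $z$. Its reward is $(1-\eta)z+\eta(j+1)/(d+1)$, which identifies the state. The level follows $G$ while the arm is played, and every run of consecutive plays starts at level 0. The bit is drawn afresh at each play:

- in the first instance, it is Bernoulli$(\eta)$ at every level;
- in the second, it is Bernoulli$(1-\eta)$ on $U$ and Bernoulli$(\eta)$ elsewhere.

We mark quantities in the second instance with a prime. The means of arm 2 satisfy $\mu\le2\eta\le1/2-\Delta$ and $\mu'\ge(1-\eta)^3\ge1/2+\Delta$. All stationary probabilities are at least $\kappa$. The transition operator of arm 2 averages over the bit and then applies $G$. It thus inherits from $G$ both reversibility and any norm bound on mean-zero functions.

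**Lemma 3.** *Let $\bar q=\Pr_0(\tau_U<\ell)$ under $G$, and let $k_\eta=\operatorname{kl}(\eta,1-\eta)$. Every policy satisfies $r(t),r'(t)\ge0$ and*
$$r(t)+r'(t)\ge\frac{\Delta t}4\exp\Big\{-k_\eta\Big(V_\ell(t)+\frac{\ell\bar q}{\Delta}\,r(t)\Big)\Big\}.$$

*Proof:* Let $T_2$ be the number of plays of arm 2 by time $t$. In the first instance, each such play has conditional mean at most $2\eta$. Hence $r(t)\ge\Delta\,\mathbb ET_2$.

In the second instance we must show that restarting arm 2 brings no gain; compare the self-degrading arms of [7]. Let $f(j)$ be the mean reward at level $j$, and let $h$ solve $h-Gh=f-\mu'$. For levels $i\le j$,
$$h(j)-h(i)=\mathbb E_i\sum_{n<\tau_j}\big(\mu'-f(j_n)\big),$$
where $(j_n)$ is the level chain. The summand is at least $2\Delta$ below $U$ and at least $-1$ everywhere. So $h(j)\ge h(0)+2\Delta j$ for $j\le u$. For $j>u$, (11) gives $h(j)\ge h(u)-\mathbb E_u\tau_d\ge h(0)$. Thus $h$ is smallest at level 0.

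Add up $X_n-\mu'$ over the plays of arm 2 so far, and add the value of $Gh$ at its last observed level, using $h(0)$ before the first play. Each new level is either drawn from $G$ or equal to 0, so this process is a supermartingale. Since $Gh\ge h(0)$, the sum of $X_n-\mu'$ has nonpositive mean. Therefore $r'(t)\ge\Delta\,\mathbb E'(t-T_2)$.

Let $T_U$ count the plays of arm 2 at levels in $U$. By the chain rule, the relative entropy between the two laws of the history is $k_\eta\mathbb ET_U$. The Bretagnolle–Huber inequality [19, Theorem 14.2] states that $\Pr(E)+\Pr'(E^c)\ge\frac12e^{-\mathrm{KL}(\Pr\|\Pr')}$ for every event $E$. With $E=\{T_2\ge t/2\}$ it gives
$$r(t)+r'(t)\ge\frac{\Delta t}4\,e^{-k_\eta\mathbb ET_U}.$$

In the first instance, a play counted by $T_U$ is either an overrun or one of the first $\ell$ plays of a run. Given the past, a new run reaches $U$ within those plays with probability at most $\bar q$. There are at most $T_2$ runs. Hence $\mathbb ET_U\le V_\ell(t)+\ell\bar q\,\mathbb ET_2$, and the lemma follows. $\square$

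Suppose that both instances lie in the class and that the policy is $\ell$-short. If $\bar q=0$, Lemma 3 gives $r(t)+r'(t)\ge t^{1-o(1)}$. If $\bar q>0$ and both regrets are $O(\log t)$, taking logarithms gives
$$\liminf_{t\to\infty}\frac{r(t)}{\log t}\ge\frac{\Delta}{k_\eta\,\ell\,\bar q}. \tag{12}$$

**Step 5.2: The biased walk.** Let $G$ move up with probability $p=(1+v)/2$ and down with probability $1-p$, staying in place when a move would leave $\{0,\dots,d\}$. This chain is reversible, with $\varpi(j)\propto e^{2\theta j}$.

Put $\nabla f(j)=f(j+1)-f(j)$ for $0\le j<d$, and $\nabla f(-1)=\nabla f(d)=0$. Then
$$\nabla Gf(j)=p\nabla f(j+1)+(1-p)\nabla f(j-1).$$
The matrix on the right is similar to $\sqrt{p(1-p)}$ times the adjacency matrix of a path. So every nontrivial eigenvalue of $G$ has modulus at most $2\sqrt{p(1-p)}=\lambda$.

Fix $k$ with $e^{-2\theta k}\le\eta$. Let $d$ be the largest integer with $\eta\min\varpi\ge\kappa$, and put $u=d-k$. Then $u=D+O(1)$ and $\varpi(U)\ge1-e^{-2\theta k}$. The drift is at least $v$ below level $d$, so $\mathbb E_u\tau_d\le k/v$. Thus (11) holds for small $\kappa$, and both instances lie in $\mathcal R(\lambda,\kappa,\Delta)$.

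If $\ell\le u$, then $\bar q=0$. This proves Theorem 1(a).

To reach $U$ within $n>u$ steps, some block of consecutive attempted moves must sum to at least $u$. There are at most $n^2$ blocks. The Chernoff bound gives
$$\Pr\nolimits_0(\tau_U\le n)\le n^2\inf_{\xi\ge0}e^{-\xi u+n\psi_\theta(\xi)}=n^2e^{-uI_\theta(n/u)}. \tag{13}$$
If $k$ is also large enough that $\varpi(U)\ge a$, then (13) is the upper bound in Theorem 3(a). This completes Theorem 3.

**Step 5.3: Completing Theorem 1.** By (12) and (13), $\liminf D^{-1}\log C_\ell\ge I_\theta(\alpha)$.

For the other direction, take $a=\gamma\Delta^2/256$ in Theorem 3. Then $a_i\ge a$ and $q_i\ge q(\ell-2)$ for every arm of every instance in the class. Whenever $q(\ell-2)>0$, Theorem 2 shows that BSR is $\ell$-short and that
$$C_\ell\le\frac{24N(\ell+1)}{a\,q(\ell-2)}+O(D).$$
Parts (b) and (c) now follow from Theorem 3. $\square$

### Step 6: Proving Theorem 4

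For the converse, we use a time-reversed winning-streak chain [20]. Put $\varpi(0)=\lambda^{2d}$ and $\varpi(j)=(1-\lambda^2)\lambda^{2(d-j)}$ for $1\le j\le d$. Define
$$G(0,0)=\lambda^2,\quad G(0,1)=1-\lambda^2,\quad G(j,j+1)=1\ \ (0<j<d),\quad G(d,\cdot)=\varpi .$$
For every $j$ we have $\sum_{i<d}\varpi(i)G(i,j)=\lambda^2\varpi(j)$. Since $\varpi(d)=1-\lambda^2$, the distribution $\varpi$ is stationary. If $\varpi(f)=0$, then $Gf(d)=0$, and Jensen's inequality gives
$$\|Gf\|^2\le\sum_{i<d}\varpi(i)\,G(f^2)(i)=\lambda^2\|f\|^2.$$

Fix $k$ with $\lambda^{2k}\le\eta$. Take the largest $d$ with $\eta\min\varpi\ge\kappa$, and put $u=d-k$. Then $u=D'+O(1)$, $\varpi(U)\ge1-\eta$ and $\mathbb E_u\tau_d=k$, so (11) holds for small $\kappa$. For $\ell\le u$ we have $\bar q=0$, and Lemma 3 gives $C'_\ell=\infty$.

For achievability, note that after $m$ steps from any state, the mean reward of arm $i$ is within $\kappa^{-1/2}\lambda^m$ of $\mu_i$. Let $\ell_0=D'+O(1)$ be the least integer with $\kappa^{-1/2}\lambda^{\ell_0-1}\le\Delta/8$. Run the algorithm of Section III with epochs of length $\ell_0$. In place of (2), let $\hat\mu_i$ be the average of the $\ell_0$th rewards of the $n$ epochs of arm $i$, and put
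$$\rho_i=\frac\Delta8+\sqrt{\frac{b(n,t)}{2n}}.$$

By the Azuma–Hoeffding inequality, all these intervals contain their means, for all $i$ and $n$, with probability $1-O(t^{-3})$. Use this event as $\mathcal E_t$. We have $\rho_i<\Delta/4$ once $n>32b(n,t)/\Delta^2$. The argument of Step 2.2 therefore gives at most $128\Delta^{-2}\log t+O(1)$ good exploration epochs per arm, each of length $\ell_0+1$.

An exploitation epoch on the best arm costs at most $\sum_{m\ge0}\min\{1,\kappa^{-1/2}\lambda^m\}=O(D')$. The rest of Steps 2.3 and 2.4 applies unchanged. The policy is thus $\ell$-short for every $\ell\ge\ell_0$, and its regret coefficient is $O(D')$. $\square$
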